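# The Price of Convexity in High-Dimensional Regression with Several Weight Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with a Gaussian design and a signal with i.i.d. entries, in the limit $n/d\to\alpha$. Convex regularised least squares is known to fall short of Bayes approximate message passing (Bayes-AMP) unless a smoothed version of the prior is log-concave. We determine how much of this gap survives when the convex program has $k$ weight vectors, coupled through a convex loss and a strongly convex penalty and combined by a Lipschitz read-out. The gap is positive for every finite $k$. Away from phase transitions it equals $\lambda^{k+o(k)}$, and we give $\lambda$ explicitly. In noiseless compressed sensing with a non-degenerate transition, the smallest sampling ratio that allows vanishing error exceeds the Bayes-AMP threshold by $\Theta(k^{-2})$. Both rates are attained by least squares with a separable penalty.

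## 1 Introduction

Convex risk minimisation is the standard way to use prior information in high-dimensional regression. When the number of samples $n$ is proportional to the dimension $d$, it can be compared exactly with Bayes-AMP, which is conjectured to be the best polynomial-time estimator. Celentano and Montanari [1] showed that a convex penalty leaves a positive gap unless the prior, smoothed at the effective noise level, is log-concave.

That barrier concerns programs with one weight vector. One can also fit several estimators and combine them, or couple several vectors in one convex program. This leaves open whether the gap is due to convexity or to the use of a single vector. To our knowledge, it was not known whether two vectors can close it.

Call the number $k$ of weight vectors the *width*. Let $E_k$ be the best asymptotic error at width $k$, and let $e_*$ be the error of Bayes-AMP. **We prove the following.**

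- **No finite width closes the gap.** Without log-concavity, $E_k>e_*$ for every $k$. This holds for non-separable penalties, and uniformly in the condition number of the program.
- **The gap has an exact exponential rate.** Away from phase transitions, $(E_k-e_*)^{1/k}$ converges to an explicit $\lambda\in(0,1)$. Excess error $\delta$ therefore requires, and is achieved with, width $(1+o(1))\log(1/\delta)/\log(1/\lambda)$.
- **The recovery threshold converges only polynomially.** For noiseless measurements of a sparse signal, and at a non-degenerate transition, the threshold at width $k$ is $\alpha_{\rm AMP}+\Theta(k^{-2})$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes the asymptotic errors. Section 5 gives the rate of the gap, and Section 6 treats the recovery threshold. All proofs are in Appendix A.

## 2 Related works

Optimal convex losses and penalties under log-concavity were derived in [2, 3]. The closest work to ours is [1], which treats least squares with one weight vector, including some penalties that are not strongly convex. Tan, Yang and Rush [4] recently obtained the same log-concavity criterion for rotationally invariant designs, again with one weight vector.

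First-order methods cannot beat Bayes-AMP [5, 6]. Those bounds count iterations. A convex program of fixed width may need arbitrarily many iterations, so they give no gap above $e_*$. In the other direction, Ivkov and Schramm [7] simulate AMP by semidefinite programs of large polynomial size. Our programs are empirical risks in $kd$ variables.

Matrix-valued self-consistent equations for convex risk minimisation appear in [8, 9]. We derive the version we need by the message passing method of [10, 11], using state evolution for non-separable maps [12, 13].

Our lower bound turns these equations into a resolvent estimate. The use of Blaschke products for such estimates is classical [14, 15]. Our upper bound orders the weight vectors by geometrically decaying weights, a device used for layered networks in [16]. The last step of our sparse recovery scheme is a form of reweighted $\ell_1$ minimisation [17].

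## 3 Data model and estimators

We observe $X\in\mathbb R^{n\times d}$, with rows $x_i$ and i.i.d. $\mathcal N(0,1/d)$ entries, and
$$y=X\theta+\sigma\varepsilon ,\qquad \varepsilon\sim\mathcal N(0,I_n),\quad\sigma\ge0 .$$
The entries of $\theta$ are i.i.d. with law $\pi$, which has positive variance and finite second moment $\rho$. The variables $X,\theta,\varepsilon$ are independent, and $n/d\to\alpha\in(0,\infty)$.

A *convex estimator of width $k$* is
$$\hat W=\operatorname*{argmin}_{W\in\mathbb R^{d\times k}}\ \sum_{i=1}^n\ell(y_i,W^\top x_i)+\mathcal R_d(W),\qquad \hat\theta=\mathsf T_d(\hat W).\tag{1}$$
The loss, penalty and read-out are deterministic, and may depend on $\pi,\sigma,\alpha$. We use Frobenius norms and require, for some $L,\mu>0$ independent of $d$, that:

1. $\ell(y,u)$ is convex in $u\in\mathbb R^k$, and $\nabla_u\ell$ is $L$-Lipschitz in $(y,u)$;
2. $\mathcal R_d$ is closed, proper and $\mu$-strongly convex, and its minimiser has norm at most $L\sqrt d$;
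3. $\mathsf T_d:\mathbb R^{d\times k}\to\mathbb R^d$ is $L$-Lipschitz, and $\|\mathsf T_d(0)\|\le L\sqrt d$.

The constants $L,\mu$ are arbitrary. The penalty may be non-smooth and non-separable, and may encode constraints. Any Lipschitz combination of $k$ separately fitted estimators of width one has width $k$.

We define $E_k(\alpha)$ as the infimum of all $E$ for which some estimator of width $k$ satisfies $\mathbb P(\|\hat\theta-\theta\|^2/d\le E)\to1$.

## 4 Characterisation of the performance of Bayes-AMP and convex estimators

**Bayes-AMP.** Consider the scalar channel $Y=\theta+Z/\sqrt\gamma$, with $\theta\sim\pi$ and an independent $Z\sim\mathcal N(0,1)$. Set
$$D(Y)=\mathbb E[\theta|Y],\qquad \mathrm{mmse}(\gamma)=\mathbb E(\theta-D(Y))^2,$$
$$v=D'(Y)=\gamma\operatorname{Var}(\theta|Y),\qquad \bar\alpha(\gamma)=\gamma\,(\sigma^2+\mathrm{mmse}(\gamma)).$$
The function $\mathrm{mmse}$ is smooth on $(0,\infty)$, with derivative $-\mathbb E\operatorname{Var}(\theta|Y)^2$ [18]. We have
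$$v>0,\qquad \mathbb Ev=\gamma\,\mathrm{mmse}(\gamma)<1,\qquad \gamma\bar\alpha'(\gamma)=\bar\alpha(\gamma)-\mathbb Ev^2 .\tag{2}$$
The log-density of $Y$ has second derivative $\gamma(v-1)$. So the law of $Y$ fails to be log-concave exactly when $\mathbb P(v>1)>0$.

The variables $v$ and $-\gamma^{-1/2}\,dv/dY$ are the second and third cumulants of $Z$ given $Y$. Their moments are thus bounded uniformly in $\gamma$, and $v$ is continuous in $\gamma$ in every $L^p$, $p<\infty$.

The signal-to-noise ratio of Bayes-AMP starts at $0$ and evolves by $\gamma\mapsto\alpha/(\sigma^2+\mathrm{mmse}(\gamma))$. It increases to the smallest root $\gamma_*$ of $\bar\alpha(\gamma)=\alpha$, or to infinity if there is no root. The limiting error is $e_*=\mathrm{mmse}(\gamma_*)$. The derivative of the recursion at $\gamma_*$ is $\lambda_{\rm AMP}=\mathbb Ev^2/\alpha$.

**Convex estimators.** The order parameters are vectors $m,\hat m\in\mathbb R^k$ and positive semidefinite $k\times k$ matrices $Q,\hat Q,V,A$. Define $f(B)$ and $g=g(y,\omega)$ by
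$$f(B)=\operatorname*{argmin}_W\Big\{\mathcal R_d(W)+\tfrac12\operatorname{tr}(WAW^\top)-\langle B,W\rangle\Big\},\qquad g=-\nabla_u\ell(y,\omega+Vg).$$
Let $B$ have independent rows $B_j=\theta_j\hat m+\xi_j$, where $\xi_j\sim\mathcal N(0,\hat Q)$ is independent of $\theta_j$. Let $y=z+\sigma\varepsilon$, where $(z,\omega)$ is a centred Gaussian vector, independent of $\varepsilon\sim\mathcal N(0,1)$, with $\mathbb Ez^2=\rho$, $\mathbb Ez\omega=m$ and $\mathbb E\omega\omega^\top=Q$.

Write $f_j$ for the $j$-th row of $f(B)$, and $\bar{\mathbb E}$ for expectation combined with an average over $j$. For $\eta\in(0,1]$, consider the equations
$$\begin{aligned}
m&=\bar{\mathbb E}[\theta_jf_j], & Q&=\bar{\mathbb E}[f_jf_j^\top]+\eta^2I, & V&=\bar{\mathbb E}[\partial f_j/\partial B_j],\\
\hat m&=\alpha\mathbb E[\partial_yg], & \hat Q&=\alpha\mathbb E[gg^\top]+\eta^2I, & A&=-\alpha\mathbb E[\nabla_\omega g].
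\end{aligned}\tag{3}$$
The parameter $\eta$ keeps the covariances invertible.

**Theorem 4.1.** *Fix an estimator (1) and $\eta\in(0,1]$.*

*(a) Replace $\ell$ by $s\ell$, with $s\in[0,1]$. The solutions of (3) are bounded uniformly in $s$ and $d$. For each $d$, some connected set of pairs $(s,\text{solution})$ meets both $s=0$ and $s=1$.*

*(b) For any sequence of solutions at $s=1$, with probability tending to one,*
$$\Big|\,\|\hat\theta-\theta\|-\big(\mathbb E\|\mathsf T_d(f(B))-\theta\|^2\big)^{1/2}\Big|\le C\eta\sqrt d .$$
*Here $C$ depends only on $\alpha,k,\mu$ and the Lipschitz constants of $\nabla_u\ell$ and $\mathsf T_d$.*

The proof is in Appendix A.1.

## 5 The gap to Bayes-AMP and its exact rate

Fix $\gamma>0$ and $\alpha\ge\bar\alpha(\gamma)$. Let $\beta\ge1$ solve
$$\alpha(\beta-1)=\mathbb E(\beta v-1)_+ ,$$
and split $\beta v$ into $F=\min(1,\beta v)$ and $H=(\beta v-1)_+$. The equation for $\beta$ is equivalent to $\mathbb EF+\beta(\alpha-\mathbb Ev)=\alpha$. By (2) and monotonicity, it has a unique solution, which is continuous in $(\alpha,\gamma)$. The same equation gives $\mathbb EF\le\alpha$ and $\mathbb EF^2<\alpha$.

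Define
$$\lambda(\alpha,\gamma)=\frac{\mathbb EH^2-(\mathbb EH)^2/\alpha}{\alpha-\mathbb EF^2}.\tag{4}$$
From $FH=H$ and $\mathbb EH=\alpha(\beta-1)$ we obtain
$$\begin{gathered}
\beta(\alpha-\mathbb EFv)=\alpha-\mathbb EF^2,\qquad \beta(\mathbb EHv-\mathbb EH)=\mathbb EH^2-(\mathbb EH)^2/\alpha,\\
1-\lambda=\frac{\beta^2(\alpha-\mathbb Ev^2)}{\alpha-\mathbb EF^2}.
\end{gathered}\tag{5}$$
Since $(\mathbb EH)^2=(\mathbb EFH)^2\le\mathbb EF^2\,\mathbb EH^2$, we have $\lambda>0$ exactly when $\mathbb P(v>1)>0$. If $\bar\alpha'(\gamma)\ge0$, then $\lambda\le1$.

**Theorem 5.1.** *Suppose that $\gamma_*<\infty$ and that the law of $\theta+Z/\sqrt{\gamma_*}$ is not log-concave. Then $E_k(\alpha)>e_*$ for every $k$. If moreover $\bar\alpha'(\gamma_*)>0$, then*
$$\lim_{k\to\infty}\big(E_k(\alpha)-e_*\big)^{1/k}=\lambda(\alpha,\gamma_*)\in(0,\lambda_{\rm AMP}).$$

By Sard's theorem, the last hypothesis excludes only a null set of values of $\alpha$. As an example, for a uniform $\pm1$ signal we have $v=\gamma/\cosh^2(\gamma Y)$, and log-concavity fails exactly when $\gamma_*>1$. The inequality $\lambda<\lambda_{\rm AMP}$ shows that an extra weight vector is asymptotically worth more than an extra iteration of Bayes-AMP.

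Theorem 5.1 is proved in Appendix A.5 from the next two results. The first is a lower bound that remains valid at phase transitions.

**Theorem 5.2.** *Let $\mathcal J\subset(0,\infty)$ be a compact set on which $\bar\alpha'\ge0$ and $\mathbb P(v>1)>0$. There is $c>0$, depending only on $\pi,\sigma,\mathcal J$, with the following property. If $\gamma\in\mathcal J$ and $E_k(\alpha)<\mathrm{mmse}(\gamma)$, then $\alpha\ge\bar\alpha(\gamma)$ and*
$$\alpha-\bar\alpha(\gamma)\ge c\,k^{-2}\,\lambda(\alpha,\gamma)^k .$$

The proof, in Appendices A.2 and A.3, builds a $k\times k$ matrix from (3). Convexity forces its eigenvalues to be non-positive, while a small value of $\alpha-\bar\alpha(\gamma)$ makes $\sqrt\lambda$ an approximate eigenvalue. The dimension $k$ limits how good this approximation can be.

The second result constructs estimators. Write $\mathbf 1$ for the all-ones vector. A *scheme of width $k$ at ratio $\alpha$* consists of a matrix $\Sigma\succ0$ and functions
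$$\phi_s(Y)=\phi^0_s(Y_{<s})+\int_0^{Y_s}F_s(Y_{<s},u)\,du,\qquad s=1,\dots,k,$$
of $Y=\theta\mathbf 1+\mathcal N(0,\Sigma)$. We require $\phi_s^0\in L^2$, measurable $F_s$ with values in $[0,1]$, and
$$\mathbb EF_s(Y_{\le s})\le\alpha,\qquad \alpha\Sigma\succeq\sigma^2\mathbf 1\mathbf 1^\top+\mathbb E(\phi-\theta\mathbf 1)(\phi-\theta\mathbf 1)^\top.\tag{6}$$

**Theorem 5.3.** *Given such a scheme, $E_k(\alpha')\le\mathbb E(\phi_k-\theta)^2$ for every $\alpha'>\alpha$. This holds even if (1) is restricted to quadratic losses, smooth separable penalties $\sum_jr(W_j)$, and the read-out that returns the last column.*

The proof is in Appendix A.4.

## 6 Dependency of the recovery threshold on the width

Let $\sigma=0$ and $p=\mathbb P(\theta\ne0)$. The error of Bayes-AMP vanishes above the ratio
$$\alpha_{\rm AMP}=\sup_{\gamma>0}\bar\alpha(\gamma).$$
For a Gauss–Bernoulli signal with $p=0.4$, for instance, $\alpha_{\rm AMP}\approx0.59$, whereas $\ell_1$ minimisation needs $\alpha\approx0.75$ [19].

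**Theorem 6.1.** *Suppose that $\alpha_{\rm AMP}>p$ and that the supremum is attained at some $\gamma_c$.*

*(a) There is $c>0$ such that, for every $k$ and every $\alpha\le\alpha_{\rm AMP}+c/k^2$, we have $E_k(\alpha)\ge\mathrm{mmse}(\gamma_c)>0$.*

*(b) Suppose also that $\bar\alpha''<0$ at every maximiser. Then there is $C$ such that, for all large $k$ and every $\alpha\ge\alpha_{\rm AMP}+C/k^2$, we have $E_k(\alpha)=0$.*

The proof is in Appendix A.6. The error bound in (a) does not decrease with $k$. For every width there is thus an interval of sampling ratios on which Bayes-AMP has vanishing error, while all estimators (1) have error at least $\mathrm{mmse}(\gamma_c)$.

## 7 Concluding remarks

The convex barrier persists at every finite width and disappears as the width grows. We found its exact exponential rate away from phase transitions, and the order of the threshold shift in noiseless compressed sensing.

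Our lower bounds require the penalty to be independent of the data and strongly convex, with a modulus that is arbitrary but independent of $d$. We have not determined the subexponential factor in Theorem 5.1 or the constant in Theorem 6.1. The exact rate under non-Gaussian noise, where the loss meets a convexity constraint of its own, is a natural next question.

## Appendix A: Mathematical details

### A.1 Theorem 4.1: self-consistent equations

**The maps $f$ and $g$.** The map $f$ is the gradient of the conjugate of a strongly convex function. Its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies
$$0\preceq J\preceq I_d\otimes(A+\mu I)^{-1}.\tag{7}$$
Next, $-g$ is the gradient of the convex function $\omega\mapsto\min_w\{\ell(y,\omega+V^{1/2}w)+|w|^2/2\}$. So $K=-\nabla_\omega g$ is symmetric. Cocoercivity of $\nabla_u\ell$ gives, for every vector $g'$,
$$K(V+I/L)K\preceq K,\qquad |g-g'|\le(1+L\|V\|)\,|g'+\nabla_u\ell(y,\omega+Vg')|.\tag{8}$$
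Hence every solution has $V\preceq I/\mu$ and $A\preceq\alpha LI$. Moreover, $g$ is uniformly Lipschitz and bounded at the origin, so $|\hat m|\le C$. The maps $f,g$ depend continuously on $A,V,s$.

**A priori bound.** Put $u=\omega+Vg$. Gaussian integration by parts and (3) give
$$\bar{\mathbb E}[f_j\cdot(B_j-Af_j)]=m\cdot\hat m+\operatorname{tr}(\hat QV)-\operatorname{tr}(AQ)+\eta^2\operatorname{tr}A,$$
$$\alpha\mathbb E[g\cdot u]=m\cdot\hat m+\operatorname{tr}(\hat QV)-\operatorname{tr}(AQ)-\eta^2\operatorname{tr}V.$$
By convexity, $g\cdot u\le|\nabla_u\ell(y,0)|\,|u|$. So the second line is at most $C(1+\sqrt{\operatorname{tr}Q})$.

Let $W_0$ minimise $\mathcal R_d$. Since $B-f(B)A\in\partial\mathcal R_d(f(B))$,
$$\langle f(B)-W_0,\,B-f(B)A\rangle\ge\mu\|f(B)-W_0\|^2 .$$
So the first line is at least $\mu\operatorname{tr}Q-C(1+\sqrt{\operatorname{tr}Q})$. The two lines differ by $O(1)$. This bounds $Q$, and then $m$ and $\hat Q$.

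**Connectedness.** Equations (3) define a map from $(s,\hat m,\hat Q,A)$ to a new triple $(\hat m,\hat Q,A)$. It preserves the closed convex set $\mathcal D=\{\hat Q\succeq\eta^2I,\ 0\preceq A\preceq\alpha LI\}$. It is continuous, because the covariances are invertible and integration by parts removes all derivatives.

Browder's theorem [20] states that, for a continuous map $[0,1]\times\mathcal K\to\mathcal K$ with $\mathcal K$ compact and convex, some connected set of fixed points meets both $s=0$ and $s=1$. Let $\mathcal K$ be the intersection of $\mathcal D$ with a ball whose radius exceeds the a priori bound, and compose our map with the projection onto $\mathcal K$.

A fixed point strictly inside the ball solves (3), and so obeys the a priori bound. At $s=0$ the only fixed point is $(0,\eta^2I,0)$. The connected set therefore never reaches the boundary sphere. This proves (a).

**State evolution.** We use [12, Theorem 1], in the matrix-valued form of [13, Section 3].

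> Let $\mathsf f_t$ and $\mathsf g_t$ be deterministic maps on matrices with $d$ and $n$ rows respectively and a fixed number of columns. Suppose that they are $O(1)$-Lipschitz, have norm $O(\sqrt d)$ at zero, and that $\mathsf f_0$ is constant. Suppose that their normalised expected inner products on Gaussian inputs with i.i.d. rows converge. Define centred Gaussian matrices $\bar\Omega^t,\bar\Xi^{t+1}$ with i.i.d. rows by
> $$\operatorname{Cov}(\bar\Omega^t_i,\bar\Omega^{t'}_i)=\lim d^{-1}\mathbb E\,\mathsf f_t(\bar\Xi^t)^\top\mathsf f_{t'}(\bar\Xi^{t'}),\qquad \operatorname{Cov}(\bar\Xi^{t+1}_j,\bar\Xi^{t'+1}_j)=\lim d^{-1}\mathbb E\,\mathsf g_t(\bar\Omega^t)^\top\mathsf g_{t'}(\bar\Omega^{t'}).$$
> Let $\mathsf V_t,\mathsf A_t$ be $d^{-1}$ times the sums of the expected diagonal Jacobian blocks of $\mathsf f_t,\mathsf g_t$ at these inputs, and iterate
> $$\Omega^t=X\mathsf f_t(\Xi^t)-\mathsf g_{t-1}(\Omega^{t-1})\mathsf V_t^\top,\qquad \Xi^{t+1}=X^\top\mathsf g_t(\Omega^t)-\mathsf f_t(\Xi^t)\mathsf A_t^\top .$$
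> Then an $O(d^{-1/2})$-Lipschitz function of finitely many $\Xi^t$, or of finitely many $\Omega^t$, differs from its Gaussian expectation by $o(1)$ in probability.

Let $\zeta\in\mathbb R^{d\times k}$ and $\zeta'\in\mathbb R^{n\times k}$ be independent standard Gaussian matrices. Start from $B^0=\theta\hat m^\top+\Xi^0$, where $\Xi^0$ has fresh $\mathcal N(0,\hat Q)$ rows, and from $\tilde G^{-1}=0$. Iterate
$$\begin{aligned}
W^t&=f(B^t),& \tilde W^t&=W^t+\eta\zeta,& \Omega^t&=X\tilde W^t-\tilde G^{t-1}V,\\
G^t&=g(y,\Omega^t),& \tilde G^t&=G^t+\eta\zeta'/\sqrt\alpha,& B^{t+1}&=X^\top\tilde G^t+\tilde W^tA .
\end{aligned}$$
Condition on $\theta,\varepsilon,\zeta,\zeta',\Xi^0$. The iteration then has the quoted form, with $\Xi^t=B^t-\theta\hat m^\top$, $\mathsf f_t=[\theta,\tilde W^t]$ and $\mathsf g_t=[0,\tilde G^t]$.

The conditional expectations in state evolution may be replaced by unconditional ones, because any $O(d^{-1/2})$-Lipschitz function of the conditioned variables has vanishing variance. To see this, round each variable to a finite set, at arbitrarily small cost in $L^2$, and use concentration of product measures in Hamming distance. Polarisation extends this to inner products, and integration by parts extends it to $\mathsf V_t,\mathsf A_t$. Changing these coefficients by $o(1)$ changes each iterate by $o(\sqrt d)$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which the required limits exist. It suffices to prove (b) along such subsequences.

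By (3), each $B^t$ asymptotically has the law of $B$, and the rows of $[X\theta,\Omega^t]$ have the law of $(z,\omega)$.

**Convergence of the iteration.** Suppose that the Gaussian rows at times $t,t+1$ on the $B$ side consist of a common part plus independent parts of covariance $\hat\Gamma_t$. This holds with $\hat\Gamma_0=\hat Q$.

State evolution gives the same structure on the $\Omega$ side, with $z$ included in the common part. The covariance $\Gamma_t$ of the independent parts is the averaged conditional covariance of $f_j$, given $\theta$ and the common part. In the same way, $\hat\Gamma_{t+1}$ is $\alpha$ times the expected conditional covariance of $g$.

The Gaussian Poincaré inequality, with (7) and (8), gives for any $\kappa>0$
$$\hat\Gamma_t\preceq\kappa(A+\mu I)\ \Longrightarrow\ \Gamma_t\preceq\kappa V\ \Longrightarrow\ \hat\Gamma_{t+1}\preceq\kappa A\preceq\frac{\alpha L}{\alpha L+\mu}\,\kappa(A+\mu I).$$
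Here we used $J(I_d\otimes(A+\mu I))J\preceq J$ and $KVK\preceq K$. The limits of $\|W^{t+1}-W^t\|^2/d$ and $\|G^{t+1}-G^t\|^2/d$ are $2\operatorname{tr}\Gamma_t$ and $2\operatorname{tr}\hat\Gamma_{t+1}$. They therefore tend to zero as $t\to\infty$.

Finally, put $U^t=\Omega^t+G^tV$, so that $G^t=-\nabla_u\ell(y,U^t)$ and
$$XW^{t+1}-U^t=X(W^{t+1}-\tilde W^t)-(G^t-\tilde G^{t-1})V .$$
The objective in (1) has, at $W^{t+1}$, the subgradient
$$X^\top(\tilde G^t-G^t)+(\tilde W^t-W^{t+1})A+X^\top\big[\nabla_u\ell(y,XW^{t+1})-\nabla_u\ell(y,U^t)\big].$$
With probability tending to one, $\|X\|_{\rm op}\le2+\sqrt\alpha$, and for a large fixed $t$ this subgradient has norm at most $C\eta\sqrt d$. Strong convexity gives $\|\hat W-W^{t+1}\|\le C\eta\sqrt d$. State evolution applied to $\|\mathsf T_d(W^{t+1})-\theta\|/\sqrt d$ proves (b). ∎

### A.2 Claim: a bound on approximate eigenvalues

Give $\mathbb R^k$ an inner product, fix $\hat b\ne0$, and write $x=x_\parallel\hat b+x_\perp$ with $x_\perp$ orthogonal to $\hat b$.

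**Claim.** *Let $M$ be a real $k\times k$ matrix with spectrum in $(-\infty,0]$. Let $\nu\in(0,1]$, $c>0$ and $\delta\ge0$. Suppose that, for all $x$,*
$$|(Mx)_\perp|^2+c\,|(Mx)_\parallel-\nu x_\parallel|^2\le|x_\perp|^2+c\,\delta^2|x_\parallel|^2.\tag{9}$$
*Then $\delta\ge\nu^k/(6k)$.*

*Proof.* We may assume $\delta\le1/(2k)$. An eigenvector with eigenvalue below $-1$ would violate (9). So the eigenvalues $z_1,\dots,z_k$ lie in $[-1,0]$. By adding real and imaginary parts, (9) also holds for complex $x$.

Put $R=1+1/k$ and $\varphi(z)=((z-M)^{-1}\hat b)_\parallel$. For $|z|=R$, apply (9) to $x=(z-M)^{-1}\hat b$, which satisfies $Mx=zx-\hat b$. This gives $|(z-\nu)\varphi(z)-1|\le\delta|\varphi(z)|$. Since $|z-\nu|\ge2\delta$, it follows that
$$\Big|\varphi(z)-\frac1{z-\nu}\Big|\le\frac{2\delta}{|z-\nu|^2}.$$

The Blaschke product $\mathcal B(z)=\prod_iR(z-z_i)/(R^2-z_iz)$ has modulus one on $|z|=R$. By Cramer's rule, $\mathcal B\varphi$ is analytic on the closed disc. Because $z_i\le0$, we also have $\mathcal B(\nu)\ge(\nu/R)^k\ge\nu^k/3$. Cauchy's formula now gives
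$$\frac{\nu^k}3\le\Big|\frac1{2\pi i}\oint_{|z|=R}\mathcal B(z)\Big(\frac1{z-\nu}-\varphi(z)\Big)dz\Big|\le\frac{2\delta R}{R^2-\nu^2}\le2\delta k.\qquad∎$$

### A.3 Theorem 5.2: lower bound at finite width

In this section, the constants $c,C$ depend only on $\pi,\sigma,\mathcal J$.

**Reduction to one solution.** For a solution of (3), each row of $B$ is equivalent to the scalar channel with signal-to-noise ratio $\hat m^\top\hat Q^{-1}\hat m$. No function of $B$ has error below the corresponding mmse.

Suppose that $E_k(\alpha)<\mathrm{mmse}(\gamma)$, and choose an estimator that witnesses this. Take $\eta$ small and $d$ large. By Theorem 4.1(b), the signal-to-noise ratio exceeds $\gamma$ at the end $s=1$ of the connected set in Theorem 4.1(a). It is zero at $s=0$. So some solution has $\hat m^\top\hat Q^{-1}\hat m=\gamma$, and we fix this solution.

**Two projections.** Put $\tilde f_j=f_j+\eta\zeta_j$ and $\tilde g=g+\eta\zeta'/\sqrt\alpha$, with independent standard Gaussian vectors $\zeta_j,\zeta'$. Then $Q=\bar{\mathbb E}\tilde f_j\tilde f_j^\top$ and $\hat Q=\alpha\mathbb E\tilde g\tilde g^\top$. Define
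$$b=Q^{-1}m,\quad \hat b=\hat Q^{-1}\hat m,\quad e=\rho-m\cdot b,\quad Y_j=\frac{\hat b\cdot B_j}\gamma,\quad S=\frac{y-b\cdot\omega}{\sigma^2+e}.$$
The variable $Y_j=\theta_j+Z_j/\sqrt\gamma$ is sufficient for $\theta_j$. The Gaussian variable $S$ is independent of $\omega$, and integration by parts gives $\hat m=\alpha\mathbb E[S\tilde g]$.

Thus $\hat b\cdot\tilde g$ is the $L^2$ projection of $S$ onto the coordinates of $\tilde g$. Likewise, under $\bar{\mathbb E}$, $b\cdot\tilde f_j$ is the projection of $D(Y_j)$ onto the coordinates of $\tilde f_j$. The residuals have squared norms
$$\delta_1^2:=\alpha\mathbb E(S-\hat b\cdot\tilde g)^2=\frac\alpha{\sigma^2+e}-\gamma,\qquad \delta_2^2:=\bar{\mathbb E}(D(Y_j)-b\cdot\tilde f_j)^2=e-\mathrm{mmse}(\gamma).$$
Hence $\alpha=(\gamma+\delta_1^2)(\sigma^2+\mathrm{mmse}(\gamma)+\delta_2^2)$. Writing $\Delta=\alpha-\bar\alpha(\gamma)$, we get
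$$\Delta\ge0,\qquad \delta_1^2+\delta_2^2\le C\Delta .$$
Since $\lambda\le1$, we may assume that $\Delta$ is below a small constant. Then $b^\top Qb=\rho-e$ is bounded above and away from zero. By compactness, so are $\beta$ and the numerator and denominator of (4).

We decompose $x=x_\parallel\hat b+x_\perp$ in the inner product $\hat Q$, and $w=w^\parallel b+w^\perp$ in the inner product $Q$. Each norm below is taken in the corresponding inner product.

**The loss side.** Fix $x$ and let $w=Ax$. Integrating by parts in the independent variables $S$ and $\omega$ gives, for every $a\in\mathbb R^k$,
$$a^\top Qw=\alpha\,\mathbb E\big[(x\cdot\tilde g)\,\big((a^\top Qb)S-a\cdot\omega\big)\big].$$
Write $x\cdot\tilde g=x_\parallel S+G$. By the projection property, $\alpha\mathbb EG^2=|x_\perp|^2+\delta_1^2x_\parallel^2$. The term $x_\parallel S$ contributes $(\gamma+\delta_1^2)x_\parallel b$ to $w$.

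As $a$ runs through an orthonormal basis of the complement of $b$, the test functions $-a\cdot\omega$ are orthonormal. The test function for $a=b$ is orthogonal to them and has bounded norm. Bessel's inequality for $G$ therefore gives
$$|w^\perp|^2+c\,(w^\parallel-\gamma x_\parallel)^2\le\alpha|x_\perp|^2+C\Delta x_\parallel^2.\tag{10}$$

**The penalty side.** Regard $F$ and $H$ as functions of $Y$. They are locally Lipschitz, and they and their derivatives have bounded moments. They are linearly independent, because $F>0$, $F=1$ wherever $H>0$, and $v$ is not constant. Let $\psi_1,\psi_2$ be an $L^2$-orthonormal basis of their span. For $\psi$ in this span, put
$$P_\psi=\bar{\mathbb E}\big[\psi(Y_j)\,\partial f_j/\partial B_j\big],\qquad M_\psi=P_\psi A .$$
Integration by parts in $\xi_j$ gives
$$a^\top\hat QP_\psi w=\bar{\mathbb E}\Big[(w\cdot\tilde f_j)\Big(\psi(Y_j)\,a\cdot\xi_j-\psi'(Y_j)\frac{a^\top\hat Q\hat b}\gamma\Big)\Big].$$
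Write $w\cdot\tilde f_j=w^\parallel D(Y_j)+G_j$, so that $\bar{\mathbb E}G_j^2=|w^\perp|^2+\delta_2^2(w^\parallel)^2$. The term $w^\parallel D(Y_j)$ contributes $\gamma^{-1}w^\parallel\,\mathbb E[\psi v]\,\hat b$ to $P_\psi w$.

If $a$ is orthogonal to $\hat b$, then $a\cdot\xi_j$ is independent of $(\theta_j,Y_j)$. So, as $a$ runs through an orthonormal basis of the complement of $\hat b$, the test functions $\psi_i(Y_j)\,a\cdot\xi_j$ are orthonormal. For $a=\hat b$ and $\psi\in\{F,H\}$, the test functions are $\sqrt\gamma Z_j\psi(Y_j)-\psi'(Y_j)$. These are orthogonal to the former ones and have bounded norms. Bessel's inequality gives
$$\sum_{i=1}^2|(P_{\psi_i}w)_\perp|^2+c\!\!\sum_{\psi\in\{F,H\}}\!\!\big(\gamma(P_\psi w)_\parallel-w^\parallel\mathbb E[\psi v]\big)^2\le|w^\perp|^2+\delta_2^2(w^\parallel)^2.\tag{11}$$

Define
$$\mathcal E(x)^2=\sum_{\psi\in\{F,H\}}\big((M_\psi x)_\parallel-\mathbb E[\psi v]\,x_\parallel\big)^2 .$$
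Add (10) and (11), and use $\delta_2^2(w^\parallel)^2\le C\Delta\,(x_\parallel^2+(w^\parallel-\gamma x_\parallel)^2)$. For small $\Delta$ we obtain
$$\sum_{i=1}^2|(M_{\psi_i}x)_\perp|^2+c\,\mathcal E(x)^2\le\alpha|x_\perp|^2+C\Delta x_\parallel^2.\tag{12}$$

**Reduction to one matrix.** Set
$$N_0=\frac{\alpha I-M_F}{\sqrt{\alpha-\mathbb EF^2}},\qquad N_1=\frac{M_H-(\mathbb EH)I}{\sqrt{\mathbb EH^2-(\mathbb EH)^2/\alpha}}.$$
Both are linear combinations of $\sqrt\alpha I,M_{\psi_1},M_{\psi_2}$. Under the quadratic form $t_0^2-t_1^2-t_2^2$, their coefficient vectors have squares $1$ and $-1$. They are orthogonal for this form, because $\mathbb EFH=\mathbb EH$. Completing them to an orthogonal basis by a third vector of square $-1$ shows that
$$|(N_0x)_\perp|^2-|(N_1x)_\perp|^2\ge\alpha|x_\perp|^2-\sum_i|(M_{\psi_i}x)_\perp|^2 .$$
By (5), we also have
$$(N_0x)_\parallel=\beta^{-1}\sqrt{\alpha-\mathbb EF^2}\;x_\parallel+O(\mathcal E(x)),\qquad (N_1x)_\parallel=\sqrt\lambda\,(N_0x)_\parallel+O(\mathcal E(x)).$$
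Combining these with (12) gives, for small $\Delta$,
$$|(N_1x)_\perp|^2+c\big((N_1x)_\parallel-\sqrt\lambda(N_0x)_\parallel\big)^2\le|(N_0x)_\perp|^2+C\Delta\,(N_0x)_\parallel^2.\tag{13}$$

**The spectrum.** The eigenvalues of $M_F$ are those of the symmetric matrix $A^{1/2}P_FA^{1/2}$. Suppose that $M_Fx=zx$ with $z\ge\alpha$. Then (12) and the Cauchy–Schwarz inequality give
$$\frac{z^2}{\mathbb EF^2}|x_\perp|^2+c\,(z-\mathbb EFv)^2x_\parallel^2\le\alpha|x_\perp|^2+C\Delta x_\parallel^2 .$$
For small $\Delta$, this forces $x=0$, by (5) and $\mathbb EF^2<\alpha$. Hence $N_0$ is invertible and
$$\alpha I-A^{1/2}P_FA^{1/2}\succ0 .$$
On the other hand, (7) and $H\ge0$ give
$$A^{1/2}P_HA^{1/2}-(\mathbb EH)I\preceq0 .$$
By Sylvester's determinant identity, $\det(zN_0-N_1)$ is unchanged when each $M_\psi$ is replaced by $A^{1/2}P_\psi A^{1/2}$. So all its roots are real and non-positive.

By (13), the Claim applies to $M=N_1N_0^{-1}$ with $\nu=\sqrt\lambda$ and $\delta^2=C\Delta$. It gives $\Delta\ge c\lambda^k/k^2$. ∎

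### A.4 Theorem 5.3: from a scheme to a convex program

With $\alpha'$ in place of $\alpha$, both inequalities in (6) are strict. They therefore survive small changes of $\phi$ in $L^2$ and of $\mathbb EF_s$. In each approximation below, the change in $\mathbb E(\phi_k-\theta)^2$ is arbitrarily small.

**Smoothing.** Since $Y$ has a density, we may take $\phi_s^0$ and $F_s$ smooth and compactly supported, with $\phi_1^0$ constant. We may also arrange that $0\le F_s\le1-4\kappa$ and $\mathbb EF_s\le\alpha'-4\kappa$ for all small $\kappa>0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to one near zero. Define
$$\Psi_s(Y)=\chi(Y_s/N)\int_0^{Y_s}\phi_s(Y_{<s},u)\,du+\kappa Y_s^2 .$$
The first term is smooth and compactly supported in $Y_{\le s}$. Since $\phi_s$ is bounded, the terms of $\partial_s^2\Psi_s$ that contain derivatives of $\chi$ are $O(1/N)$. For small $\kappa$ and then large $N$, the function $\partial_s\Psi_s$ is close to $\phi_s$ in $L^2$, and
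$$\kappa\le\partial_s^2\Psi_s\le F_s+3\kappa .$$

**One convex potential.** For small $q>0$, put $\Psi=\sum_sq^{2s}\Psi_s$ and $\Lambda=\operatorname{diag}(q^{2s})$. Since $\Psi_s$ depends only on $Y_{\le s}$, we have, uniformly in $Y$,
$$\Lambda^{-1}\nabla\Psi=(\partial_s\Psi_s)_{s\le k}+O(q^2),\qquad \Lambda^{-1/2}\nabla^2\Psi\,\Lambda^{-1/2}=\operatorname{diag}(\partial_s^2\Psi_s)+O(q).$$
Fix $q$ small and replace $\phi$ by $\Lambda^{-1}\nabla\Psi$. The second inequality in (6) is still strict at $\alpha'$, and
$$\tfrac\kappa2\Lambda\preceq\nabla^2\Psi\preceq(1-\tfrac\kappa2)\Lambda,\qquad \mathbb E\nabla^2\Psi(Y)\prec\alpha'\Lambda.\tag{14}$$

**An exact solution.** For $0\preceq\Sigma'\preceq\Sigma$, let $\tilde\Psi$ be the convolution of $\Psi$ with $\mathcal N(0,\Sigma-\Sigma')$. Put $\tilde\phi=\Lambda^{-1}\nabla\tilde\Psi$, $Y'=\theta\mathbf 1+\mathcal N(0,\Sigma')$, and
$$\mathsf C(\Sigma')=\mathbb E(\tilde\phi(Y')-\theta\mathbf 1)(\tilde\phi(Y')-\theta\mathbf 1)^\top .$$
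Jensen's inequality gives $\mathsf C(\Sigma')\preceq\mathsf C(\Sigma)$. So, for small $\eta$, the continuous map
$$\Sigma'\mapsto\frac{\sigma^2\mathbf 1\mathbf 1^\top+\mathsf C(\Sigma')+\eta^2I}{\alpha'}+\eta^2\Lambda^{-2}$$
sends $\{0\preceq\Sigma'\preceq\Sigma\}$ into itself. Let $\Sigma'$ be a fixed point, which exists by Brouwer's theorem.

Put $V=\Lambda^{-1}\mathbb E[\nabla^2\Psi(Y)]\Lambda^{-1}$, write $\tilde\Psi^*$ for the convex conjugate, and choose
$$r(w)=\tilde\Psi^*(\Lambda w)-\tfrac12w^\top\Lambda w,\qquad \ell(y,u)=\tfrac12(y\mathbf 1-u)^\top(\alpha'\Lambda^{-1}-V)^{-1}(y\mathbf 1-u).$$
By (14), the loss is convex and $\nabla^2r\succeq\frac\kappa2\Lambda$.

With $A=\Lambda$, we find $f_j(B)=\tilde\phi(\Lambda^{-1}B_j)$ and $g=\Lambda(y\mathbf 1-\omega)/\alpha'$. Substitution shows that $\hat m=\Lambda\mathbf 1$, $\hat Q=\Lambda\Sigma'\Lambda$ and $A=\Lambda$ give a solution of (3) at ratio $\alpha'$.

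By Theorem 4.1(b), the last column of $\hat W$ has root-mean-square error at most $\mathsf C(\Sigma)_{kk}^{1/2}+C\eta$. The constant $C$ does not depend on $\eta$, which can be arbitrarily small. ∎

### A.5 Theorem 5.1: exact rate of the gap

**Lower bound.** By continuity, $\mathbb P(v>1)>0$ on a closed interval around $\gamma_*$. Let $\mathcal J$ be the part of this interval on which $\bar\alpha'\ge0$. By the mean value theorem, $\mathcal J$ contains a sequence $\gamma\uparrow\gamma_*$. Along it, $\alpha-\bar\alpha(\gamma)\to0$ and $\lambda(\alpha,\gamma)\to\lambda_*:=\lambda(\alpha,\gamma_*)>0$. For fixed $k$, Theorem 5.2 thus gives $E_k\ge\mathrm{mmse}(\gamma)>e_*$ for some such $\gamma$.

Now assume that $\bar\alpha'(\gamma_*)>0$. By (5), $1-\lambda_*>1-\lambda_{\rm AMP}>0$. Take $0<\lambda'<\lambda_*$ and $\gamma=\gamma_*-(\lambda')^k$. For large $k$, we have $\gamma\in\mathcal J$ and
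$$\alpha-\bar\alpha(\gamma)\le C(\lambda')^k<c\,k^{-2}\lambda(\alpha,\gamma)^k .$$
Hence $E_k\ge\mathrm{mmse}(\gamma)\ge e_*+e_*^2(\lambda')^k$.

**Adding one column.** Call a scheme of width $s$ *nested* if the second inequality in (6) is an equality and $\Sigma_{ij}=1/\gamma_{\max(i,j)}$ for some $\gamma_1<\dots<\gamma_s$. Then $Y_s$ is sufficient for $\theta$, and
$$\mathbb E(\phi_s-\theta)^2=\alpha/\gamma_s-\sigma^2,\qquad \mathbb E(\phi_s-\theta)(\phi_i-\phi_s)=0\quad(i\le s).$$
We start with $\phi_1=\mathbb E\theta$ and $\gamma_1=\alpha/(\sigma^2+\operatorname{Var}\theta)$.

Suppose that $\gamma=\gamma_s$ has $\Delta=\alpha-\bar\alpha(\gamma)>0$. Write $D=D(Y_s)$, so that $\mathbb E(D-\phi_s)^2=\Delta/\gamma$. Let $\psi=\psi(Y_s)$ be either $0$ or the function $F$ at $(\alpha,\gamma)$. For $h\in(0,1)$, a scalar $t$ and a fresh standard Gaussian $Z'$, define
$$Y_{s+1}=(1-h)Y_s+h\theta+\sqrt{h(1-h)/\gamma}\,Z',\qquad U=Y_{s+1}-(1-h)Y_s-hD,$$
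$$\phi_{s+1}=\phi_s+t(D-\phi_s)+\psi U .$$
The new covariance is nested, with $\gamma_{s+1}=\gamma/(1-h)$. The slope $F_{s+1}=\psi$ lies in $[0,1]$ and has mean at most $\alpha$.

Both $D-\theta$ and $\psi U$ have conditional mean zero given $Y_{\le s}$. So $\phi_{s+1}-\theta$ is orthogonal to each $\phi_i-\phi_s$ with $i\le s$. The extended scheme is therefore nested provided that
$$\mathbb E(\phi_{s+1}-\phi_s)(\theta-\phi_s)=\mathbb E(\phi_{s+1}-\phi_s)^2=\alpha h/\gamma .$$
After multiplication by $\gamma$, these conditions read
$$t\Delta+h\,\mathbb E\psi v=\alpha h,\qquad t^2\Delta+h\,\mathbb E[\psi^2(1-h+hv)]=\alpha h .$$
They are solved by $t=h(\alpha-\mathbb E\psi v)/\Delta$ and
$$h=\frac{\Delta\,(\alpha-\mathbb E\psi^2)}{(\alpha-\mathbb E\psi v)^2-\Delta\,\mathbb E[\psi^2(1-v)]},\tag{15}$$
as long as this number lies in $(0,1)$. For $\psi=0$ it always does, and $\gamma_{s+1}=\gamma_s\alpha/\bar\alpha(\gamma_s)$ is the Bayes-AMP recursion.

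**Upper bound.** Use $\psi=0$ until $\gamma_s$ is close to $\gamma_*$, and $\psi=F$ afterwards. As $\gamma_s\uparrow\gamma_*$, (2) gives $\gamma_s\Delta\sim(\alpha-\mathbb Ev^2)(\gamma_*-\gamma_s)$. By (15) and (5),
$$\frac{\gamma_{s+1}-\gamma_s}{\gamma_*-\gamma_s}\longrightarrow\frac{(\alpha-\mathbb Ev^2)(\alpha-\mathbb EF^2)}{(\alpha-\mathbb EFv)^2}=1-\lambda_*\in(0,1).$$
So, if we switch late enough, all steps are valid and $\gamma_*-\gamma_k=\lambda_*^{k+o(k)}$.

For fixed $k$, the numbers $\gamma_1,\dots,\gamma_k$ depend continuously on the ratio, and the conditions $\Delta>0$ and $0<h<1$ are open. Apply Theorem 5.3 to the same construction at ratios increasing to $\alpha$. This gives
$$E_k(\alpha)\le\frac\alpha{\gamma_k}-\sigma^2=e_*+\alpha\Big(\frac1{\gamma_k}-\frac1{\gamma_*}\Big)=e_*+\lambda_*^{k+o(k)}.\qquad∎$$

### A.6 Theorem 6.1: recovery threshold

**Part (a).** At $\gamma_c$ we have $\bar\alpha'=0$, so (2) gives $\mathbb Ev^2=\mathbb Ev=\alpha_{\rm AMP}<1$. Since $v>0$, this forces $\mathbb P(v>1)>0$. We may therefore apply Theorem 5.2 with $\mathcal J=\{\gamma_c\}$.

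If $E_k(\alpha)<\mathrm{mmse}(\gamma_c)$, then $\Delta=\alpha-\alpha_{\rm AMP}$ is non-negative and at least $c\lambda^k/k^2$. By (5), $\lambda\ge1-C\Delta$ for $\Delta\le1$, where we may take $C\ge1$. So either $\Delta\ge1/(2Ck)$ or $\lambda^k\ge1/2$. In both cases $\Delta\ge c'/k^2$ for a constant $c'>0$.

**Part (b): crossing the transition.** Let $\alpha=\alpha_{\rm AMP}+\Delta$ with $0<\Delta\le1$, and fix a large constant $\Gamma$, chosen below. Use the nested scheme with $\psi=0$.

On the compact range of values of $\gamma_s$ below $\Gamma$, there are finitely many maximisers of $\bar\alpha$, since each is non-degenerate. Let $u_s$ be the distance from $\log\gamma_s$ to the set of their logarithms. Then
$$\log\gamma_{s+1}-\log\gamma_s=\log\frac{\alpha}{\bar\alpha(\gamma_s)}\ge c(\Delta+u_s^2).$$
There are thus $O(\Delta^{-1/2})$ steps with $u_s\le\sqrt\Delta$. There are $O(1+2^{-i}\Delta^{-1/2})$ steps with $2^i\sqrt\Delta<u_s\le2^{i+1}\sqrt\Delta$. Summing over the $O(1+\log(1/\Delta))$ relevant values of $i$, we reach $\gamma_s\ge\Gamma$ at width $s=O(\Delta^{-1/2})$.

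**Part (b): the last column.** Fix $\tau>0$ and let $Y_{s+1}=\theta+\tau Z$. Here $Z$ is standard Gaussian, independent of $\theta$, and jointly Gaussian with the earlier noises. Write $\operatorname{soft}(x;a)=\operatorname{sign}(x)(|x|-a)_+$, and set
$$\phi_{s+1}=\begin{cases}Y_{s+1}&\text{if }|Y_s|>\gamma_s^{-1/4},\\ \operatorname{soft}(Y_{s+1};a\tau)&\text{otherwise.}\end{cases}$$
Let $p_{\rm err}$ be the probability that exactly one of the events $\{|Y_s|>\gamma_s^{-1/4}\}$ and $\{\theta\ne0\}$ occurs. It tends to zero as $\gamma_s\to\infty$. For every $\tau$ and every correlation of $Z$ with the earlier noises,
$$\tau^{-2}\,\mathbb E(\phi_{s+1}-\theta)^2\le p+\mathbb E\operatorname{soft}(Z;a)^2+\sqrt{p_{\rm err}\,\mathbb E(|Z|+a)^4},$$
$$\mathbb EF_{s+1}\le p+\mathbb P(|Z|>a)+p_{\rm err}.$$
Choose $a$, and then $\Gamma$, so that both right-hand sides are below $\alpha_{\rm AMP}$. These choices do not depend on $\Delta$ or $\tau$.

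It remains to choose the covariance between $\tau Z$ and the earlier noises. The choices that keep $\Sigma\succeq0$ form a compact convex set. Map each choice to the corresponding off-diagonal block of
$$\alpha^{-1}\mathbb E(\phi-\theta\mathbf 1)(\phi-\theta\mathbf 1)^\top .$$
This matrix is positive semidefinite. Its leading $s\times s$ block equals that of $\Sigma$, and its last diagonal entry is below $\tau^2$. So we have a continuous map of the set into itself, which has a fixed point by Brouwer's theorem.

At the fixed point, $\Sigma$ exceeds this matrix strictly in the last diagonal entry and agrees with it elsewhere. Hence $\Sigma\succ0$ and (6) holds. Theorem 5.3 gives $E_{s+1}(\alpha')\le\alpha\tau^2$ for all $\alpha'>\alpha$ and all $\tau>0$, so $E_{s+1}(\alpha')=0$. Since $s=O(\Delta^{-1/2})$ and $E_k$ is non-increasing in $k$, this proves (b). ∎

## References

[1] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

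[2] D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.

[3] M. Advani, S. Ganguli. Statistical mechanics of optimal convex inference in high dimensions. *Phys. Rev. X*, 2016.

[4] B. Tan, A. Yang, C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

[5] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[6] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

[7] M. Ivkov, T. Schramm. Semidefinite programs simulate approximate message passing robustly. *STOC*, 2024.

[8] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. *NeurIPS*, 2021.

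[9] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.

[10] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 2012.

[11] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Relat. Fields*, 2016.

[12] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.

[13] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. *Inf. Inference*, 2023.

[14] E. B. Davies, B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *J. Approx. Theory*, 2006.

[15] N. Nikolski. Condition numbers of large matrices, and analytic capacities. *St. Petersburg Math. J.*, 2006.

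[16] X. Xie, H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Comput.*, 2003.

[17] E. Candès, M. Wakin, S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 2008.

[18] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

[19] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Probabilistic reconstruction in compressed sensing: algorithms, phase diagrams, and threshold achieving matrices. *J. Stat. Mech.*, 2012.
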